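# Counting Interference Neighbors Without Locating Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

Locating the interference neighbors of $N$ units takes a number of experimental rounds that grows with $\log N$. We ask what can be learned about the neighbors from a shorter experiment. In a sparse additive model with independently randomized treatments, the average number of neighbors can be estimated with an error that is exponentially small in the number of rounds $n$, uniformly in $N$. This holds even when no procedure can name a single neighbor, or estimate the fraction of units that have one. We also determine the minimax rate for the whole distribution of interference effects. With at most $s$ neighbors per unit and $N$ large, it is

$$\min\left\{\sqrt s,\ \frac{s}{\sqrt n}\sqrt{\frac{\log(e+\lambda/s^2)}{\log(e+s^2/\lambda)}}\right\},$$

where $\lambda\in[1,N]$ measures the spatial correlation of the outcomes. The minimax rate for the average treatment effect is obtained as well. The errors may be spatially correlated and need only two moments, and the direct effects need not have low rank.

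## 1 Introduction

In an experiment on spatial units, the treatment of one unit may change the outcomes of others. When the pattern of this interference is unknown, it has to be learned from repeated rounds. Zhang et al. (2024) model it by a sparse coefficient matrix, test whether the matrix vanishes, and detect the interference neighbors of every unit. Wang et al. (2026) and Gleich et al. (2026) study adaptive treatment allocation under unknown networks. With $N$ units and $n$ rounds, the guarantees of Zhang et al. (2024) need effects of order at least $\sqrt{\log N/n}$. They leave a theory for spatially correlated errors to future work.

Some questions about interference do not involve locations. An experimenter may want to know how many neighbors a unit has on average, and how strong their effects are. The obvious approach is to detect the neighbors and then count them. We ask whether the first step is necessary, and show that it is not.

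Three lines of earlier work are closest to this question. The first estimates the number and sizes of nonzero effects from independent test statistics with a known noise law (Jin 2008, Carpentier & Verzelen 2019, Brennan et al. 2020). Counting is known to be easier than selection there. Collier et al. (2017, 2020) give the minimax rates for the sum and the $\ell_1$ norm of a sparse Gaussian mean, and the logarithmic factors in our rates have the same shape as theirs. These results do not apply to our model. Its $N^2$ pairwise statistics are built from only $nN$ outcomes, and their null distribution is unknown.

The second line concerns broken samples, in which two databases are linked by a hidden matching. Dependence can be detected without the factor $\log N$ that is needed to recover the matching (K & Nazer 2022, Elimelech & Huleihel 2024, Jiao et al. 2025). This is the nearest precedent for our result. It concerns testing, with one-to-one links and a specified joint law for linked pairs.

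The third line estimates the edge density of a dense random interaction graph from time series. The rate of Chevallier et al. (2024), in a different model, requires an observation time much longer than $\sqrt N$.

Our contributions are as follows. First, we estimate the average number of neighbors with a number of rounds that does not depend on $N$, for an arbitrary fixed network with unequal effects and an unknown error law. Second, we show that $\log N$ cannot be avoided if one wants to name one neighbor, or to estimate the fraction of affected units. Third, we give matching minimax bounds for the distribution of the effects and for the average treatment effect (ATE). They cover the whole range from independent to arbitrarily correlated outcomes.

Our estimators use unbiased estimation of approximating polynomials, and our lower bounds use moment matching. This pairing goes back to Lepski et al. (1999) and Cai & Low (2011). Tian et al. (2017) and Han et al. (2018) used moment estimates to learn unordered parameters. The new ingredients are a variance inequality for the $N^2$ dependent statistics and a Hellinger bound for many regressions that share one design.

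Section 2 gives the model and estimands, and Section 3 the estimators. Section 4 states the results, and Section 5 discusses their scope. Lemmas and proofs are in Sections S1 and S2. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

## 2 Sparse Interference Model and Estimands

### 2.1 The model

For round $i\le n$ and unit $j\le N$, we observe an outcome $Y_{ij}$, a treatment $M_{ij}\in\{-1,1\}$ and covariates $X_{ij}\in\mathbb R^d$. The covariates are fixed and arbitrary, and $n\ge d+1$. As in Zhang et al. (2024),

$$Y_{ij}=X_{ij}^\top\beta_j+L_jM_{ij}+\sum_{k\ne j}S_{jk}M_{ik}+\varepsilon_{ij}.\tag{1}$$

Here $L_j$ is the direct effect and $S_{jk}$ is the interference effect of unit $k$ on unit $j$. Put $S_{jj}=0$ and $\Theta=\operatorname{diag}(L)+S$. Let $J=\{(j,k):S_{jk}\neq0\}$, and let $s_j$ be the number of nonzero entries in row $j$ of $S$.

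**Assumption 1** *The $M_{ij}$ are independent uniform signs, independent of the errors. The vectors $(\varepsilon_{ij})_{j\le N}$ are independent across rounds, with mean zero and a common covariance matrix $\Sigma$.*

The outcomes of one round then have covariance matrix $\Gamma=\Theta\Theta^\top+\Sigma$.

**Assumption 2** *For an integer $s\ge1$ and all $j$, we have $s_j\le s$ and $\Gamma_{jj}\le1$.*

**Assumption 3** *For some $\lambda\in[1,N]$, we have $u^\top\Gamma u\le\lambda N$ for all $u\in\{-1,1\}^N$.*

The variance bound in Assumption 2 fixes the unit of measurement. Assumption 3 always holds with $\lambda=N$, and one may think of $\lambda$ as the number of outcomes that move together. If each treatment affects at most $b$ outcomes, the Cauchy–Schwarz inequality gives $u^\top\Gamma u\le(\|\Sigma\|_{\rm op}+b)N$. Thus $\lambda$ is bounded when $b$ is bounded and the errors are independent or have summable correlations.

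Let $\mathcal P(s,\lambda)$ be the class of models satisfying Assumptions 1–3. Let $\mathcal P(s,\lambda,\tau)$ be the subclass in which $|S_{jk}|\ge\tau$ for all $(j,k)\in J$.

### 2.2 Estimands

The average number of neighbors and the fraction of affected units are

$$\bar s=\frac1N\sum_js_j,\qquad \bar\pi=\frac1N\sum_j1\{s_j\ge1\}.$$

We describe the distribution of the effects by the *interference profile*

$$F(x)=\frac1N\#\{(j,k):S_{jk}>x\},\qquad F(-x)=\frac1N\#\{(j,k):S_{jk}<-x\},\qquad 0<x\le1.$$

Its loss is $\|\hat F-F\|_1=\int_{-1}^1|\hat F-F|$. For two coefficient matrices, the distance between the profiles equals $N^{-1}$ times the $\ell_1$ distance between their sorted entries. Finally, ${\rm ATE}=2N^{-1}\sum_{j,k}\Theta_{jk}$.

## 3 Estimation Procedures

### 3.1 Unbiased estimation of polynomial sums

Split the rounds into $m=\lfloor n/(d+1)\rfloor$ blocks of size $d+1$, discarding any remainder. For block $t$ and unit $j$, choose a unit vector $w_{tj}\in\mathbb R^{d+1}$ orthogonal to the $d$ covariate columns of that unit in that block. Define the scores

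$$W_{t,jk}=(w_{tj}^\top Y_{(t)j})(w_{tj}^\top M_{(t)k}),$$

where the subscript $(t)$ restricts a column to block $t$. The scores have mean $\Theta_{jk}$, do not involve $\beta$, and are independent across blocks.

For a polynomial $f(\theta)=\sum_{r\le m}a_r\theta^r$, let

$$U_f(z_1,\dots,z_m)=\sum_{I\subset\{1,\dots,m\}}a_{|I|}\binom m{|I|}^{-1}\prod_{t\in I}z_t .$$

This is the unique symmetric function that is affine in each argument and satisfies $U_f(\theta,\dots,\theta)=f(\theta)$. With $W_{jk}=(W_{t,jk})_{t\le m}$, the statistic

$$\hat\nu(f)=\frac1N\sum_{j\ne k}\{U_f(W_{jk})-f(0)\}\quad\text{is unbiased for}\quad\nu(f)=\frac1N\sum_{(j,k)\in J}\{f(S_{jk})-f(0)\}.\tag{2}$$

Given the scores, it can be computed in $O(N^2m^2)$ operations by expanding $\prod_t(1+zW_{t,jk})$.

The statistic has about $N^2$ terms and is divided only by $N$. To see why it can be stable, take $d=0$. The sum of $\prod_{t\in I}W_{t,jk}$ over all $(j,k)$ factorizes as

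$$\Big(\sum_j\prod_{t\in I}Y_{tj}\Big)\Big(\sum_k\prod_{t\in I}M_{tk}\Big).$$

For nonempty $I$ and weakly correlated outcomes, each factor has order $\sqrt N$.

### 3.2 Counting the neighbors

Let $\zeta_1,\dots,\zeta_m$ be independent variables in $\{-2,2\}$ with mean $\theta$, and let $\bar\zeta$ be their average. For $A\subset\mathbb R$, the function $b_A(\theta)=\mathbb P(\bar\zeta\in A)$ is a Bernstein polynomial of degree at most $m$. We estimate $\bar s$ by

$$\hat s=\hat\nu(b_A),\qquad A=\{z:|z|>\tau/2\}.$$

### 3.3 Estimating the profile and the ATE

We define $\hat F(x)$ for $x>0$. The value $\hat F(-x)$ is obtained by applying the same rule to $-Y$.

If $\lambda\ge s^2$, put $x_0=\{8\log(e+\lambda/s^2)/m\}^{1/2}$ and

$$\hat F(x)=\hat\nu(b_{(x,\infty)})\,1\{x\ge x_0\}.$$

When $x_0>s^{-1/2}$, use $\hat F=0$ instead.

If $\lambda<s^2$, a finer resolution is possible. Put $\ell=\log(e+s^2/\lambda)$ and $K_*=\sqrt{m\ell}/(16e)$. When $K_*<\sqrt s$, use $\hat F=0$. Otherwise let $K$ be the largest odd integer not exceeding $K_*$, and let $T_K$ be the Chebyshev polynomial of degree $K$. Define the Jackson-type kernel $\kappa(u)\propto\{T_K(u/3)/u\}^4$, normalized by $\int_{-2}^2\kappa=1$, and set

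$$f_x(\theta)=\int_{-2}^{\theta-x}\kappa(u)\,du,\qquad\hat F(x)=\hat\nu(f_x).$$

Here $\ell\le3\sqrt s\le3K_*$, so $K_*\le3m/(16e)^2$. Hence $f_x$ has degree at most $4K\le m$.

The ATE is estimated by

$$\widehat{\rm ATE}=\frac{2}{Nm}\sum_{t,j}W_{t,jj}+2\hat\mu.$$

If $\lambda\ge s^2$, take $\hat\mu=\int\operatorname{sign}(x)\hat F(x)\,dx$. If $\lambda<s^2$, take $\hat\mu=\hat\nu(f)$ with $f(\theta)=\theta$ when $\lambda\le ms$, and $\hat\mu=0$ otherwise.

## 4 Theoretical Analysis

### 4.1 Error bound for the count

**Theorem 1** *For every $N$ and every model in $\mathcal P(s,\lambda,\tau)$,*

$$\mathbb E(\hat s-\bar s)^2\le4\lambda e^{-m\tau^2/32}+9\bar s^2e^{-m\tau^2/16}.$$

The bound does not involve $N$, and the estimator uses neither $s$ nor $\lambda$. The theorem also gives a finite-sample global test. By Chebyshev's inequality, rejecting $S=0$ when $\hat s>(4\lambda e^{-m\tau^2/32}/\alpha)^{1/2}$ has level $\alpha$.

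### 4.2 Limits of a short experiment

**Theorem 2** *There is a universal $N_0$ such that the following hold whenever $N\ge N_0$, $0<\tau\le1/100$ and $n\tau^2\le(\log N)/100$.*

*(a) For every estimator $\hat J$ of $J$, there is a model in $\mathcal P(1,1,\tau)$ with i.i.d. Gaussian errors and $\bar s\ge1/3$ under which*

$$\mathbb E\frac{|\hat J\cap J|}{\max(|\hat J|,1)}\le2N^{-1/4}.$$

*(b) $\inf_{\tilde\pi}\sup_{\mathcal P(2,1,\tau)}\mathbb E|\tilde\pi-\bar\pi|\ge c$.*

*(c) $\inf_{\tilde s}\sup_{\mathcal P(1,\lambda,\tau)}\mathbb E|\tilde s-\bar s|\ge c\min\{1,\lambda e^{-8n\tau^2}\}$.*

Fix $d$, $s\ge2$, $\lambda$ and $\tau\le1/100$, and let $n\to\infty$ with $n=o(\log N)$. Then $\hat s$ is uniformly consistent. Yet in the worst case almost every pair reported by any detection method is false, even if it reports only one, and its Jaccard index tends to zero.

Part (b) shows that not every summary of the network can be learned this quickly. The mean of the $s_j$ can be estimated, but their distribution cannot. Parts (b) and (c) use sub-Gaussian errors of unknown law.

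Theorem 1 and part (c) also determine the number of rounds needed for counting. For fixed $d$ and $s$, $\tau\le1/100$ and $1/N\le\epsilon\le c$, mean absolute error $\epsilon$ takes

$$n\asymp\tau^{-2}\log(\lambda/\epsilon)$$

rounds, in the sense that this order is both necessary and sufficient.

### 4.3 Minimax rates

We now drop the lower bound on the effect sizes. Define

$$\psi_n(s,\lambda)=\min\left\{\sqrt s,\ \frac{s}{\sqrt n}\sqrt{\frac{\log(e+\lambda/s^2)}{\log(e+s^2/\lambda)}}\right\}.$$

**Theorem 3** *If $N\ge\max(n,4s^3)$ and $1\le\lambda\le N$, then*

$$c\,\psi_n(s,\lambda)\le\inf_{\tilde F}\sup_{\mathcal P(s,\lambda)}\mathbb E\|\tilde F-F\|_1\le\sup_{\mathcal P(s,\lambda)}\mathbb E\|\hat F-F\|_1\le C\,\psi_m(s,\lambda).$$

*The lower bound holds even if $\beta=0$, $L=0$, and the errors are Gaussian with known covariance.*

For fixed $d$ the bounds match. By comparison, the usual $\ell_1$ bound for the lasso gives the plug-in profile an error of order $s\sqrt{\log N/n}$.

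When $\lambda$ is bounded, the optimal error is $s/\sqrt{n\log(es)}$, capped at $\sqrt s$. As $s$ grows, this is of smaller order than the trivial error $\sqrt s$ exactly when $n\gg s/\log s$. The profile can therefore be learned from fewer rounds than a unit has neighbors.

When $\lambda=N$, the factor $\sqrt{\log N}$ returns. For this problem, the logarithmic penalty is the cost of spatial correlation.

**Theorem 4** *Let $\varphi_n=\min[\sqrt s,\ s\{\log(1+\lambda/s^2)/n\}^{1/2}]$. If $N\ge4s$ and $1\le\lambda\le N$, then*

$$c\,\varphi_n\le\inf_{\tilde A}\sup_{\mathcal P(s,\lambda)}\mathbb E|\tilde A-{\rm ATE}|\le\sup_{\mathcal P(s,\lambda)}\mathbb E|\widehat{\rm ATE}-{\rm ATE}|\le C\,\varphi_m.$$

For $\lambda<s^2$ the rate is $\min(\sqrt s,\sqrt{\lambda/n})$, and it is attained without selecting any neighbor. In that range, no post-detection estimator can improve the worst-case order.

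## 5 Discussion

The number and sizes of interference effects can be learned well before their locations. A short pilot experiment can therefore indicate how long a detection experiment would have to run.

The results assume additive effects, independent rounds and independent fair treatment assignments. The minimax rates are for this design, and other designs can estimate the ATE more accurately. All our estimators need a bound on the outcome variances. Those for the profile and the ATE also use $s$ and $\lambda$, and we do not address adaptation to them. We have not optimized the constants, the factor $\sqrt{d+1}$ between the upper and lower bounds, or the condition $N\ge4s^3$.

## S1 Key Lemmas

For a polynomial $f$ of degree at most $m$, define

$$V_f(\theta)=\sum_{r=1}^m2^r\binom mr^{-1}\left\{\frac{f^{(r)}(\theta)}{r!}\right\}^2.$$

**Lemma S1** *For each model in $\mathcal P(s,\lambda)$ there are $D_1,\dots,D_N\ge0$ with $\sum_jD_j\le2\lambda N$ such that, for every such $f$ and every set $E$ of pairs,*

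$$\operatorname{Var}\Big\{\sum_{(j,k)\in E}U_f(W_{jk})\Big\}\le\sum_{(j,k)\in E}D_jV_f(\Theta_{jk}).$$

*Moreover, $\operatorname{Var}\{U_f(W_{jk})\}\le V_f(\Theta_{jk})$ for each pair.*

**Lemma S2** *Let $|\theta|\le1$ and $0\le x\le1$.*

*(a) For every $A$, we have $V_{b_A}(\theta)\le b_A(\theta)\{1-b_A(\theta)\}$. For $A=(x,\infty)$, both $V_{b_A}(\theta)$ and $|b_A(\theta)-1\{\theta>x\}|$ are at most $e^{-m(\theta-x)^2/8}$.*

*(b) For odd $K\le m/4$,*

$$|f_x(\theta)-1\{\theta>x\}|\le\frac{C}{(1+K|\theta-x|)^{3}},\qquad V_{f_x}(\theta)^{1/2}\le\frac{C\exp(64e^2K^2/m)}{(1+K|\theta-x|)^{4}}.$$

All lower bounds use the following priors. Let $N\ge4s$, and take positive integers $g\le\lambda$ and $G$ with $Gg\le N/2$. Set aside $G$ groups of $g$ units and $s$ pools of $B=\lfloor N/(2s)\rfloor$ units, all disjoint. Note that $sB\ge N/4$.

A *row law* is an exchangeable distribution of pairs $(\vartheta_l,\omega_l)_{l\le s}$ such that

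$$\omega_l\in\{0,1\},\qquad|\vartheta_l|\le h,\qquad\sum_l\vartheta_l^2\le1/4.$$

Each group independently draws from the row law, and independently draws $k_l$ uniformly from pool $l$ for each $l$. All units of the group have outcome vector $y/2$, where

$$y=\sum_{l=1}^s\vartheta_l\{\omega_lM_{\cdot k_l}+(1-\omega_l)M'_l\}+\xi.\tag{S1}$$

The $M'_l$ are unobserved uniform sign vectors and $\xi\sim\mathcal N(0,I_n)$, all drawn afresh for each group. Units outside the groups have independent $\mathcal N(0,1/4)$ outcomes.

Given the draws of $(\vartheta,\omega,k)$, this is model (1) with $\beta=0$, $L=0$ and effects $\theta_l=\omega_l\vartheta_l/2$. The terms containing $M_l'$ are part of the error. Assumptions 1 and 2 hold, with $\Gamma_{jj}\le5/16$.

**Lemma S3** *Let $\gamma=s\mathbb E\theta_1^2+s^2|\mathbb E\theta_1\theta_2|/\lambda$, omitting the second term if $s=1$. The prior probability that Assumption 3 fails is at most $4\sqrt\gamma$.*

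Next consider two row laws, labelled $+$ and $-$, under which $(|\vartheta_l|)_{l\le s}$ has the same distribution. Then $y$ has the same marginal density $p_0$ under both. Let $p_{\pm,a}(y\mid x)$ be its density given $(M_{\cdot k_1},\dots,M_{\cdot k_a})=x$, and put

$$\Delta_a=\mathbb E_x\int\frac{(p_{+,a}-p_{-,a})^2}{p_0},\qquad\chi=e^{2nh^2},\qquad\Delta_*=e^{s(\chi-1)/B}-1.$$

Let $H^2=\int(\sqrt{dP_+}-\sqrt{dP_-})^2$, where $P_\pm$ are the laws of $(M,Y)$ under the two priors.

**Lemma S4** *We have $\Delta_a\le2\chi^a$ for all $a$, and*

$$H^2\le4G\Delta_*,\qquad H^2\le2G\Big\{\Delta_*\sum_{a=1}^s\frac{(s/B)^a}{a!}\Delta_a\Big\}^{1/2}.$$

We also use Le Cam's reduction in the following form. Suppose each prior has an event of probability at least $7/8$ on which the model belongs to the class. Suppose that any two values of the estimand, one from each event, are at least $\epsilon$ apart. Then

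$$H^2\le1/4\quad\Longrightarrow\quad\text{the minimax risk is at least }\epsilon/16.\tag{S2}$$

Indeed, the total variation distance is at most $H\le1/2$. Consider the test that chooses the set of values nearer to the estimate. Under one of the priors, it errs on the good event with probability at least $(1-1/2-1/4)/2=1/8$. The loss is then at least $\epsilon/2$.

## S2 Theoretical Proofs

### S2.1 Proof of Lemma S1

Write $\circ$ for the entrywise product and $\preceq$ for the positive semidefinite order.

We first construct $D$, using the argument for the little Grothendieck inequality (see Nesterov 1998). For a correlation matrix $R$, let $u$ be the vector of signs of a $\mathcal N(0,R)$ vector. Then $\mathbb Euu^\top=(2/\pi)\arcsin R$ entrywise. The power series of $\arcsin$ and the Schur product theorem give $\arcsin R\succeq R$. Hence

$$\operatorname{tr}(\Gamma R)\le\frac\pi2\,\mathbb Eu^\top\Gamma u\le2\lambda N.$$

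By semidefinite duality, the maximum of $\operatorname{tr}(\Gamma R)$ over correlation matrices equals the minimum of $\operatorname{tr}D$ over diagonal $D\succeq\Gamma$. Fix a minimizer $D=\operatorname{diag}(D_j)$.

Next we bound the covariance matrix $\Xi_t$ of $(W_{t,jk})_{j,k}$. Stack the treatments and errors of block $t$ into vectors $\mathbf M$ and $\boldsymbol\varepsilon$, and put $\boldsymbol\Theta=I_{d+1}\otimes\Theta$. For any coefficients $A_{jk}$,

$$\sum_{j,k}A_{jk}W_{t,jk}=\mathbf M^\top\boldsymbol\Theta^\top\mathbf A\mathbf M+\boldsymbol\varepsilon^\top\mathbf A\mathbf M,\qquad\mathbf A_{(i,j),(i',k)}=A_{jk}(w_{tj})_i(w_{tj})_{i'}.$$

The two terms are uncorrelated. For any matrix $Q$,

$$\operatorname{Var}(\mathbf M^\top Q\mathbf M)=\sum_{a<b}(Q_{ab}+Q_{ba})^2\le2\|Q\|_F^2.$$

The total variance is therefore at most

$$2\operatorname{tr}\{\mathbf A^\top(I_{d+1}\otimes\Gamma)\mathbf A\}=2\sum_k\sum_{j,j'}A_{jk}A_{j'k}\Gamma_{jj'}(w_{tj}^\top w_{tj'})^2.$$

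Thus $\Xi_t\preceq2(\Gamma\circ R_t)\otimes I_N$, where $R_t=\{(w_{tj}^\top w_{tj'})^2\}_{j,j'}$ is a correlation matrix. In particular, each score has variance at most 2.

Let $I$ be a set of $r\ge1$ blocks. The Schur product theorem gives

$$\mathop{\circ}_{t\in I}\Xi_t\preceq2^r(\Gamma\circ\Omega)\otimes I_N\preceq2^r(D\circ\Omega)\otimes I_N\preceq2^rD\otimes I_N.\tag{S3}$$

Here $\Omega$ is the entrywise product of $r-1$ copies of $\Gamma$ and the $R_t$, $t\in I$. It is positive semidefinite with diagonal at most 1.

By the uniqueness of $U_f$, for any $\theta$,

$$U_f(z)=\sum_I\binom m{|I|}^{-1}\frac{f^{(|I|)}(\theta)}{|I|!}\prod_{t\in I}(z_t-\theta).\tag{S4}$$

Apply this to each pair with $\theta=\Theta_{jk}$. Terms with different $I$ are uncorrelated, because the blocks are independent. Let $v_r$ have entries $f^{(r)}(\Theta_{jk})/r!$ on $E$ and zero elsewhere. The variance of the sum over $E$ equals

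$$\sum_{I\ne\emptyset}\binom m{|I|}^{-2}v_{|I|}^\top\Big(\mathop{\circ}_{t\in I}\Xi_t\Big)v_{|I|}.$$

The first claim follows from (S3). The second follows because the diagonal of each $\Xi_t$ is at most 2. ■

### S2.2 Proof of Lemma S2

(a) Extend $1\{\bar\zeta\in A\}$ from $\{-2,2\}^m$ to a function that is affine in each argument. The extension is symmetric and equals $b_A$ on the diagonal, so it is $U_{b_A}$. Each $\zeta_t$ has variance $4-\theta^2\ge2$. Hence (S4) gives

$$b_A(\theta)\{1-b_A(\theta)\}=\operatorname{Var}\{U_{b_A}(\zeta)\}\ge V_{b_A}(\theta).$$

The remaining claims follow from Hoeffding's inequality,

$$\mathbb P\{\pm(\bar\zeta-\theta)\ge u\}\le e^{-mu^2/8},\qquad u\ge0.\tag{S5}$$

(b) For odd $K$ and $|v|\le1$, we have $|T_K(v)|=|\sin(K\arcsin v)|\le\min(1,K|v|)$. The same formula gives $|T_K(u/3)/u|\ge cK$ for $|u|\le1/K$. So the normalizing factor of $\kappa$ is at most $CK^{-3}$.

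We use Bernstein's growth inequality: a polynomial of degree at most $K$ that is bounded by 1 on $[-1,1]$ is bounded at $z\in\mathbb C$ by $(|z|+\sqrt{1+|z|^2})^K\le e^{K|z|}$. For real $|u|\le2$, apply it in $z$ to $T_K\{(u+z)/3\}$ and to $T_K\{(u+z)/3\}/\{K(u+z)\}$. This gives

$$\left|\frac{T_K\{(u+z)/3\}}{u+z}\right|\le\frac{2Ke^{K|z|}}{1+K|u+z|}\le\frac{2Ke^{2K|z|}}{1+K|u|}.$$

Therefore

$$|\kappa(u+z)|\le\frac{CKe^{8K|z|}}{(1+K|u|)^4}.$$

Taking $z=0$ and integrating the tails proves the first bound.

For the second, let $\delta=(1+K|\theta-x|)^{-4}$. Integration along a segment gives $|f_x(\theta+z)-f_x(\theta)|\le C\delta e^{8K|z|}$. Cauchy's estimate on the circle of radius $r/(8K)$ then gives $|f_x^{(r)}(\theta)|/r!\le C\delta(8eK/r)^r$. Since $\binom mr\ge(m/r)^r$ and $r^r\ge r!$,

$$V_{f_x}(\theta)\le C\delta^2\sum_{r\ge1}\Big(\frac{128e^2K^2}{mr}\Big)^r\le C\delta^2\exp(128e^2K^2/m).\qquad■$$

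### S2.3 Proof of Lemma S3

For a sign vector $u$, we have $u^\top\Sigma u\le(5/16)(Gg^2+N-Gg)\le5\lambda N/16$. Assumption 3 can therefore fail only if $\max_u\|S^\top u\|_2>(3/4)\sqrt{\lambda N}$.

Let $S^{(1)},\dots,S^{(G)}$ be the independent rows drawn by the groups. Then

$$\max_u\|S^\top u\|_2=g\sup_{\|v\|_2\le1}\sum_b|\langle S^{(b)},v\rangle|.$$

If $\bar v_l$ is the average of $v$ over pool $l$, then $\sum_l\bar v_l^2\le1/B$. Hence

$$\mathbb E\langle S^{(1)},v\rangle^2\le\frac{\mathbb E\theta_1^2+s|\mathbb E\theta_1\theta_2|}{B}\le\frac{4\lambda\gamma}N.$$

Let $\sigma_b$ be independent uniform signs. Symmetrization and the contraction principle (Ledoux & Talagrand 1991) give

$$\mathbb E\sup_v\sum_b\big\{|\langle S^{(b)},v\rangle|-\mathbb E|\langle S^{(b)},v\rangle|\big\}\le2\mathbb E\Big\|\sum_b\sigma_bS^{(b)}\Big\|_2\le2\sqrt{G\gamma}.$$

As $Gg\le N/2$ and $g\le\lambda$, it follows that $\mathbb E\max_u\|S^\top u\|_2\le(1+\sqrt2)\sqrt{\lambda N\gamma}$. Markov's inequality completes the proof. ■

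### S2.4 Proof of Lemma S4

We first show that

$$I_{\pm,a}:=\mathbb E_x\int p_{\pm,a}^2/p_0\le\chi^a.$$

The map $(u,v)\mapsto u^2/v$ is jointly convex. It therefore suffices to prove the bound conditionally on $(\vartheta,\omega)$, the $M'_l$, and the columns $M_{\cdot k_l}$ with $l>a$. After a translation of $y$, the expression then factorizes over rounds.

Let $\phi$ be the standard normal density. For one round, put $Z=\sum_{l\le a}\omega_l\vartheta_lx_l$ and $v=\mathbb EZ^2\le\min(ah^2,1/4)$. Jensen's inequality gives $\mathbb E\phi(y-Z)\ge\phi(y)e^{-v/2}$. As $Z$ is sub-Gaussian with variance proxy $v$,

$$\int\frac{\mathbb E\phi(y-Z)^2}{\mathbb E\phi(y-Z)}\,dy\le e^{v/2}\,\mathbb Ee^{Z^2}\le\frac{e^{v/2}}{\sqrt{1-2v}}\le e^{2v}.$$

Thus $I_{\pm,a}\le\chi^a$, and $\Delta_a\le I_{+,a}+I_{-,a}\le2\chi^a$.

Given $M$, the groups are independent, and each $y$ has density $p_0\Lambda_\pm$, where

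$$\Lambda_\pm=B^{-s}\sum_{k_1,\dots,k_s}\frac{p_{\pm,s}(y\mid M_{\cdot k_1},\dots,M_{\cdot k_s})}{p_0(y)}.$$

Let $\|\cdot\|$ be the $L_2$ norm when $y\sim p_0$ is independent of $M$. Expanding a square produces two independent index tuples, which agree in $a\sim{\rm Bin}(s,1/B)$ positions. Average over the columns that they do not share. By exchangeability and $\Delta_0=0$,

$$\|\Lambda_\pm-1\|^2=\mathbb E_aI_{\pm,a}-1\le\Delta_*,\qquad\|\Lambda_+-\Lambda_-\|^2=\mathbb E_a\Delta_a\le\sum_{a=1}^s\frac{(s/B)^a}{a!}\Delta_a.$$

For $u,v\ge0$, we have

$$(\sqrt u-\sqrt v)^2\le|u-v|(|u-1|+|v-1|).$$

If $u+v\ge1$, this holds because the left side is at most $(u-v)^2$. Otherwise the left side is at most $|u-v|$, and the last factor exceeds 1.

Squared Hellinger distance is subadditive over independent coordinates. Applying this given $M$, and then the Cauchy–Schwarz inequality, we obtain

$$H^2\le G\,\|\sqrt{\Lambda_+}-\sqrt{\Lambda_-}\|^2\le2G\Delta_*^{1/2}\|\Lambda_+-\Lambda_-\|.$$

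This gives the second bound on $H^2$. The first follows from $\|\Lambda_+-\Lambda_-\|\le2\Delta_*^{1/2}$. ■

### S2.5 Proof of Theorem 1

Let $\delta=e^{-m\tau^2/32}$. By (S5), $b_A(0)\le2\delta$, and $1-b_A(\theta)\le\delta$ for $\tau\le|\theta|\le1$. By (2), the absolute bias is at most $3\bar s\delta$.

Lemma S2(a) gives $V_{b_A}(S_{jk})\le2\delta$ for all $j\ne k$. Lemma S1 then gives

$$\operatorname{Var}(\hat s)\le N^{-2}\cdot2\lambda N\cdot N\cdot2\delta=4\lambda\delta.\qquad■$$

### S2.6 Proof of Theorem 2

In all three parts we take $\vartheta_l=h=2\tau$, so that $\chi=e^{8n\tau^2}\le N^{0.08}$.

(a) Take $s=g=\lambda=1$, $G=B=\lfloor N/2\rfloor$ and $\omega_1=1$. Draw a pair uniformly from $\hat J$, drawing none if $\hat J$ is empty. Let $E_{jk}$ be the event that the pair is $(j,k)$. Let $P$ be the law of the data under the prior, and let $P_{jk}$ be its law given that unit $j$ chose $k$.

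For $k,k'$ in the pool, $P_{jk}$ and $P_{jk'}$ differ only in the conditional mean of one Gaussian vector $y$. The squared distance between the means is at most $16n\tau^2$. Hence

$$\int(dP_{jk}/dP_{jk'})^4\,dP_{jk'}\le e^{96n\tau^2}.$$

By convexity, the same bound holds with $P=B^{-1}\sum_{k'}P_{jk'}$ in place of $P_{jk'}$. By Hölder's inequality, the drawn pair belongs to $J$ with probability

$$\frac1B\sum_{j,k}P_{jk}(E_{jk})\le\frac{e^{24n\tau^2}}B\sum_{j,k}P(E_{jk})^{3/4}\le\frac{e^{24n\tau^2}}{\sqrt B}\le\sqrt3N^{-1/4}.$$

The second inequality holds because the sum is over $B^2$ disjoint events. By Lemma S3, the model belongs to the class with prior probability at least $0.96$. Conditioning on this event proves (a).

(b) Take $s=2$, $g=\lambda=1$ and $G=\lfloor N/2\rfloor$. Let $(\omega_1,\omega_2)$ be uniform on $\{(1,0),(0,1)\}$ under $+$, and uniform on $\{(0,0),(1,1)\}$ under $-$.

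Under both laws, $\omega_1$ is a fair coin. Given $\omega$ and the first column, the second term of (S1) is $2\tau$ times an independent uniform sign vector. Hence $\Delta_1=0$, and Lemma S4 gives

$$H^2\le CN(\chi/N)^{3/2}\to0.$$

Under $+$ we have $\bar\pi=G/N$. Under $-$ we have $\bar\pi\le3G/(4N)$ with probability tending to 1. Since $\gamma\le3\tau^2$, each prior leaves the class with probability at most $0.07$. Now apply (S2).

(c) Put

$$g=\lceil\lambda/3\rceil,\qquad G_0=\lfloor N/(2g)\rfloor.\tag{S6}$$

For $N\ge4$, these satisfy $g\le\lambda$, $N/4\le G_0g\le N/2$ and $G_0\le3N/(2\lambda)$.

Take $s=1$ and $G=\min\{G_0,\lfloor B/(32\chi)\rfloor\}$, which is positive for large $N$. Compare $\omega_1=1$ with $\omega_1=0$. Then $\Delta_*\le2\chi/B$, so $H^2\le1/4$. Also $\gamma\le\tau^2$. The two values of $\bar s$ differ by $Gg/N\ge c\min(1,\lambda/\chi)$, and (S2) applies. ■

### S2.7 Proof of Theorem 3

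**Upper bound.** The zero estimator has loss $N^{-1}\sum_{j,k}|S_{jk}|\le\sqrt s$. This is at most $C\psi_m$ in the cases where Section 3.3 uses it. In the other cases it suffices, by symmetry, to bound the error on $(0,1]$.

Suppose $\lambda\ge s^2$. The interval $(0,x_0)$ contributes at most $sx_0$. On $[x_0,1]$, the integrated absolute bias is at most $Cs/\sqrt m$, by (2) and Lemma S2(a).

Split the random error into the pairs outside $J$ and the pairs in $J$. Apply the first bound of Lemma S1 to the former, and the second bound to each of the latter. The expected integrated random error is at most

$$\sqrt{2\lambda}\int_{x_0}^\infty e^{-mx^2/16}dx+\frac1N\sum_{(j,k)\in J}\int_{\mathbb R}e^{-m(x-S_{jk})^2/16}dx\le\frac{C(\sqrt\lambda\,e^{-mx_0^2/16}+s)}{\sqrt m}\le\frac{Cs}{\sqrt m}.$$

The total risk is at most $Csx_0\le C\psi_m$.

Suppose $\lambda<s^2$. By Lemma S2(b), the integrated absolute bias is at most $Cs/K$. By Lemma S1,

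$$\operatorname{Var}\{\hat F(x)\}\le2\lambda V_{f_x}(0)+N^{-2}\sum_{(j,k)\in J}D_jV_{f_x}(S_{jk}).$$

The choice of $K$ gives $64e^2K^2/m\le\ell/4$. Take square roots and integrate, using the Cauchy–Schwarz inequality for the second term:

$$\int_0^1\operatorname{Var}\{\hat F(x)\}^{1/2}dx\le Ce^{\ell/4}\frac{\sqrt\lambda}K\Big(1+\sqrt{sK/N}\Big).$$

Since $N\ge s\sqrt m$, we have $sK/N\le\sqrt\ell$. The right side is thus at most $Ce^{\ell/2}\sqrt\lambda/K\le Cs/K$. As $K\ge K_*/3$, the risk is at most $C\psi_m$.

**Lower bound when $s^2/\lambda$ is bounded.** Use $g$ and $G=G_0$ from (S6), and let every $\omega_l=1$. The errors are then Gaussian, with a covariance that does not depend on the prior draw. Compare $\vartheta_l\equiv h$ with $\vartheta_l\equiv-h$, where

$$h^2=c_1\min\{1/s,\ \log(1+\lambda/s^2)/n\},\qquad c_1=1/512.$$

By concavity, $\chi-1\le(1+\lambda/s^2)^{2c_1}-1\le2c_1\lambda/s^2$. Hence $\Delta_*\le16c_1\lambda/N$, and $H^2\le96c_1\le1/4$. Also $\gamma\le c_1/2$, so $4\sqrt\gamma\le1/8$.

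The two profiles are at distance $G_0gsh/N\ge sh/4$. By (S2), the risk is at least $csh$. For any fixed $\rho_0$, this proves the lower bound when $s^2/\lambda\le\rho_0$.

**Lower bound when $\rho=s^2/\lambda>\rho_0$.** We keep $g$, $G_0$ and $\omega_l=1$. Below, $c_2$ is a small universal constant and $\rho_0$ is a large one. Note that $s^2\ge\rho>\rho_0$.

*Step 1: a law whose low odd moments vanish.* Let $q$ be the smallest odd integer with $q\ge\ell=\log(e+\rho)$, so that $5\le q\le2\ell$. On the nodes $\{\pm1,\pm3,\dots,\pm q\}\cup\{\pm2,\pm4\}$, define the divided-difference weights

$$\alpha_z=\prod_{z'\ne z}(z-z')^{-1}.$$

They satisfy $\alpha_{-z}=-\alpha_z$, and $\sum_z\alpha_zz^r=0$ for $0\le r\le q$. Let $\mu$ be the probability law proportional to $\max(\alpha_z,0)$. Then $\mu$ and its reflection have disjoint supports and equal moments up to order $q$. In particular, $\mu$ has mean zero.

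For odd $z=2i-q$, the product of $|z-z'|$ over the other odd nodes is $2^qi!(q-i)!$, which is smallest at $z=\pm1$. Thus

$$|\alpha_z|\le\frac{45|\alpha_1|}{(z^2-4)(z^2-16)},\qquad|z|\ge5.$$

The normalizing sum of $\mu$ is at least $|\alpha_1|$. So the second moment of $\mu$ is bounded by a universal constant $C_2$.

*Step 2: the row laws.* Draw $Z_1,\dots,Z_s$ independently from $\mu$, and condition on the event $\mathcal E=\{\sum_lZ_l^2\le(C_2+2)s\}$. The two row laws are

$$\vartheta=\pm\eta(Z_1,\dots,Z_s),\qquad\eta^2=c_2\min\{1/s,\ 1/(nq)\}.$$

For small $c_2$ they are valid row laws, with $h=\eta q$ and $nh^2\le c_2q$.

Let $\mathcal E'=\{\sum_{l>12}Z_l^2\le(C_2+1)s\}$. For large $\rho_0$ we have $12q^2\le s$, so $\mathcal E'\subset\mathcal E$. By Hoeffding's inequality, $\mathcal E'$ fails with probability at most $e^{-2s/q^4}\le s^{-6}$. Conditioning on $\mathcal E$ can only reduce this probability.

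On $\mathcal E'$, the variables $Z_1,\dots,Z_{12}$ are i.i.d. from $\mu$ and independent of the others. Hence $|\mathbb E\theta_1\theta_2|\le h^2s^{-6}$, and $\gamma\le Cc_2$. For small $c_2$ this gives $4\sqrt\gamma\le1/8$.

*Step 3: a bound on $\Delta_a$ for $a\le12$.* Condition on $Z_l$ for $l>a$, and on the signed columns $\pm M_{\cdot k_l}$ for $l>a$. These have the same law under both priors. By joint convexity and translation, $\Delta_a$ is at most the average of the corresponding quantities for the model that retains only the first $a$ terms of (S1). Off $\mathcal E'$, that quantity is at most $2\chi^a$, by Lemma S4.

On $\mathcal E'$, let $\Upsilon$ be the difference between the two laws of $(\vartheta_1,\dots,\vartheta_a)$. It has total variation norm 2 and annihilates polynomials of degree at most $q$. Let $\phi_n$ be the $\mathcal N(0,I_n)$ density. By Jensen's inequality, the marginal density of the reduced model is at least $e^{-anh^2/2}\phi_n$.

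Regard $x$ as an $n\times a$ sign matrix. Then $|\langle x\vartheta,x\vartheta'\rangle|\le a^2nh^2\le144c_2q$. The quantity in question is at most

$$e^{anh^2/2}\,\mathbb E_x\iint e^{\langle x\vartheta,x\vartheta'\rangle}\,d\Upsilon(\vartheta)\,d\Upsilon(\vartheta')\le4\chi^a\sum_{r>q}\frac{(144c_2q)^r}{r!}\le\chi^ae^{-3q}$$

for small $c_2$. Since both $e^{-3q}$ and $s^{-6}$ are at most $\rho^{-3}$,

$$\Delta_a\le3\rho^{-3}\chi^a,\qquad a\le12.$$

*Step 4: the Hellinger distance.* For small $c_2$, we have $\chi\le e^{2c_2q}\le\rho^{1/4}\le\sqrt s$. Put $v=s\chi/B\le4s^2\chi/N$. The condition $N\ge4s^3$ gives $v\le s^{-1/2}$, and (S6) gives $G_0v\le6\rho^{5/4}$. Therefore $\Delta_*\le2v$, and

$$\sum_{a=1}^s\frac{(s/B)^a}{a!}\Delta_a\le3\rho^{-3}(e^v-1)+2\sum_{a\ge13}\frac{v^a}{a!}\le7\rho^{-3}v.$$

Lemma S4 now gives

$$H^2\le CG_0v\rho^{-3/2}\le C\rho^{-1/4},$$

which is at most $1/4$ for large $\rho_0$.

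*Step 5: separation.* Let $f(\theta)$ be the distance from $\theta$ to the set consisting of 0 and all effects that are possible under $-$. This function is 1-Lipschitz. It vanishes at every effect under $-$, and is at least $\eta/2$ at every nonzero effect under $+$. Moreover,

$$\frac1N\sum_{(j,k)\in J}f(S_{jk})=\int_{-1}^1f'(x)\operatorname{sign}(x)F(x)\,dx.$$

So any two profiles, one from each prior, are at distance at least $G_0gs\eta/(2N)\ge s\eta/8$. By (S2), the risk is at least

$$cs\eta\ge c\min\{\sqrt s,\ s/\sqrt{n\ell}\}\ge c\,\psi_n(s,\lambda).\qquad■$$

### S2.8 Proof of Theorem 4

Each score has variance at most 2. So the direct-effect part of the estimator has mean absolute error at most $2\sqrt{2/m}\le C\varphi_m$. It remains to estimate

$$\frac1N\sum_{j,k}S_{jk}=\int\operatorname{sign}(x)F(x)\,dx,$$

whose absolute value is at most $\sqrt s$.

If $\lambda\ge s^2$, the error of $\hat\mu$ is at most $\|\hat F-F\|_1$. The upper bound for this case in Section S2.7 did not use any condition on $N$, and it gives risk at most $C\varphi_m$.

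If $\lambda<s^2$, then $f(\theta)=\theta$ has $V_f=2/m$. Lemma S1 gives $\operatorname{Var}\{\hat\nu(f)\}\le4\lambda/m$. The risk of $\hat\mu$ is therefore at most $C\min(\sqrt s,\sqrt{\lambda/m})\le C\varphi_m$.

For the lower bound, use the priors $\vartheta_l\equiv\pm h$ from Section S2.7. Their analysis holds for every $\lambda\in[1,N]$ and needs only $N\ge4s$. The two values of the ATE differ by $2G_0gsh/N\ge sh/2\ge c\varphi_n$, and (S2) applies. ■
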